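\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\O}{\mathcal{O}}

\title{\bfseries Compact Encodings for Graph Problems\\ and Scheduling, without Coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Sub25} proved, by means of biclique coverings, that the independent sets of any graph admit a CNF encoding with $\O(|V|^2/\lg|V|)$ clauses. We give a proof of a few lines that uses no covering: the formula guesses the solution on small blocks of vertices, and each vertex checks each guess with a single clause. These clauses are wide, which the theorem allows, and a small change recovers the known $2$-CNF encoding. We then reprove the second theorem of that paper, an $\O(|V|\lg|V|)$ bound for one family of interval graphs, replacing its recursion and case analysis by one left-to-right pass. This takes $4|V|$ clauses of width at most $3$ for every interval graph. As a consequence, non-preemptive scheduling of $N$ tasks on $M$ identical machines over $T$ integer time steps can be encoded with $\O(NMT)$ clauses.
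\end{abstract}

\section{Introduction}

In many SAT encodings, most of the clauses do nothing more than forbid pairs of choices: two adjacent vertices may not share a color, or two tasks may not occupy a machine at once. It is therefore useful to know how far auxiliary variables can compress a list of such conflicts, and to have a transparent reason why they can.

The basic case is that of \emph{independent sets}. Let $G=(V,E)$ be a graph, and let the variable $x_v$ say that the vertex $v$ is selected. Writing a clause $(\overline{x_u}\lor\overline{x_v})$ for every edge $\{u,v\}$ may take a quadratic number of clauses. The main theorem of \citet{Sub25} says that a logarithmic factor can always be saved.

\begin{theorem}[Informal; \citealp{Sub25}]\label{thm:main}
For every graph, $\O(|V|^2/\lg|V|)$ clauses suffice to encode independent set, vertex cover, clique and, for fixed $k$, $k$-coloring.
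\end{theorem}

The original proof covers $E$ by bicliques (complete bipartite subgraphs) and encodes each biclique separately, as in \citet{Rin06}. Its hard step is the theorem of \citet{CES83} that a covering of total size $\O(|V|^2/\lg|V|)$ exists. The simplest proof we know of in the literature keeps this plan, but takes the covering from an older construction of \citet{Lup56}, which groups the vertices by their neighborhoods in blocks of logarithmic size; see \citet[Lemma~1.2]{Juk12} and \citet{KPSS25}. Stronger bounds are known by longer arguments. \citet{PSH26} obtain the optimal leading constant $1/4$ for $2$-CNF encodings, and \citet{KPS26} obtain $|V|^2/2^{\Omega(\sqrt{\lg|V|})}$ clauses of unbounded width.

In Section~\ref{sec:guess} we prove Theorem~\ref{thm:main} without decomposing the edge set at all, and with no preparatory lemma. We combine two known ideas. The first is to enumerate all subsets of a logarithmic block, as in Lupanov's construction and the ``Four Russians'' method \citep{ADKF70}. The second is the \emph{support clause} of \citet{Kas90} and \citet{Gen02}, which lists the values of one variable that are compatible with a value of another; \citet[Lemma~13]{KPS26} use such clauses to encode sparsely supported functions. Our observation is that these two ideas already give the theorem. Section~\ref{sec:coverings} compares this proof with the one through Lupanov's covering. That proof is itself short, so the saving over it is modest.

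The saving is much larger for the second theorem of \citet{Sub25}. It concerns the intersection graph $\mathcal{I}_n$ of all intervals $[i,j]$ with integers $1\le i<j\le n$, and bounds the encoding size by $26n^2\lg n$. In Section~\ref{sec:intervals} we prove a stronger statement in half a page.

\begin{theorem}[Informal]\label{thm:intervals}
The independent sets of every interval graph can be encoded with $4|V|$ clauses. For $\mathcal{I}_n$, this is $2n(n-1)$ clauses.
\end{theorem}

The original argument splits the edges of $\mathcal{I}_n$ into five types, treats two of them recursively, and relies on a separate interval-propagation encoding. An $\O(|V|\lg|V|)$ bound also follows from the biclique coverings of interval graphs constructed by \citet{CY25}. Our encoding only records whether a selected interval is currently open. It can be seen as an extension of the sequential at-most-one encoding of \citet{Sin05}, in which a frame axiom, as used in planning \citep{KMS96}, allows the counter to reset.

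\subsection{Notation and preliminaries}

We write $\overline{x}$ for the negation of $x$, and $\lg$ for the base-$2$ logarithm. All formulas are in CNF. The \emph{size} of a formula counts its clauses, and the \emph{width} of a clause counts its literals. Graphs are finite and simple, and $N(v)$ is the set of neighbors of $v$, so $v\notin N(v)$. We use the same notion of encoding as \citet[Definition~3]{Sub25}, which places no restriction on width.

\begin{definition}[Encoding the ISP]
Let $G=(V,E)$ be a graph, and let $F$ be a formula over the variables $x_v$, $v\in V$, and possibly some auxiliary variables. Then $F$ \emph{encodes the independent-set property (ISP)} of $G$ if, for every $S\subseteq V$, the assignment that makes $x_v$ true exactly for $v\in S$ extends to a satisfying assignment of $F$ if and only if $S$ is independent.
\end{definition}

We call the members of $S$ \emph{selected}.

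\section{Subquadratic Encodings through Guessing}\label{sec:guess}

A selected vertex demands that \emph{all} of its neighbors in a block $B$ be unselected, which is a conjunction. Equivalently, it demands that $S\cap B$ be \emph{one of} the sets that avoid those neighbors. This is a disjunction, and so it costs a single clause once each possible value of $S\cap B$ has a variable.

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:formal}
The ISP of every graph on $n\ge2$ vertices has an encoding with at most $9n^2/\lg n$ clauses.
\end{theorem}

\begin{proof}
Let $b:=\lceil\frac12\lg n\rceil$, and split $V$ arbitrarily into $\lceil n/b\rceil\le 3n/\lg n$ blocks of at most $b$ vertices. For each block $B$, create a variable $y_{B,A}$ for every $A\subseteq B$, and add the clauses
\begin{align}
&\overline{y_{B,A}}\lor\overline{y_{B,A'}} &&\text{for all distinct } A,A'\subseteq B,\label{eq:guess}\\
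&\overline{x_v}\;\lor\bigvee_{B\cap\{v\}\,\subseteq\, A\,\subseteq\, B\setminus N(v)} y_{B,A} &&\text{for all } v\in V.\label{eq:check}
\end{align}
As $2^b<2\sqrt n$, each block contributes at most $\binom{2^b}{2}+n\le 3n$ clauses.

If $S$ is independent, make $y_{B,A}$ true exactly when $A=S\cap B$. This satisfies~\eqref{eq:guess}, and it satisfies~\eqref{eq:check} because $\{v\}\subseteq S\subseteq V\setminus N(v)$ for every $v\in S$.

If instead $u,v\in S$ are adjacent, let $B$ be the block of $u$. Clause~\eqref{eq:check} for $u$ requires a true $y_{B,A}$ with $u\in A$, and clause~\eqref{eq:check} for $v$ requires a true $y_{B,A'}$ with $u\notin A'$. Together they violate~\eqref{eq:guess}.
\end{proof}

This is Theorem~10 of \citet{Sub25}, with an explicit constant. The clauses have width $\O(\sqrt n)$ and can be read off the adjacency matrix, so the formula is constructible in polynomial time.

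\begin{example}
Let $V=\{1,2,3\}$, with the single edge $\{1,3\}$. For the block $B=\{1,2\}$, the clauses~\eqref{eq:check} of the vertices $1$ and $3$ are
\[
\overline{x_1}\lor y_{B,\{1\}}\lor y_{B,\{1,2\}}
\qquad\text{and}\qquad
\overline{x_3}\lor y_{B,\varnothing}\lor y_{B,\{2\}}.
\]
No guess appears in both, so $1$ and $3$ cannot both be selected.
\end{example}

The problems in Theorem~\ref{thm:main} follow by the same standard reductions as in the original paper.
\begin{itemize}
\item (\textbf{Independent Set}) Add the required bound on $|S|$. For every $k$, the constraint that at most $k$ of $n$ literals are true has an encoding with $\O(n)$ clauses, namely the parallel counter of \citet{Sin05}. Lower bounds on $|S|$ are obtained by negating the literals.
\item (\textbf{Vertex Cover}) Exchange $x_v$ and $\overline{x_v}$ throughout, as vertex covers are the complements of independent sets.
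\item (\textbf{Clique}) Apply Theorem~\ref{thm:formal} to the complement of $G$.
\item ($k$-\textbf{Coloring}) For each color $c$, take a fresh copy of the formula over variables $x_{v,c}$, and add the clause $\bigvee_c x_{v,c}$ for each $v$. A vertex that receives several colors may keep any of them. As in the original proof, this gives $\O(kn^2/\lg n)$ clauses, which is why $k$ is fixed in Theorem~\ref{thm:main}.
\end{itemize}

\section{Comparison with Covering Frameworks}\label{sec:coverings}

A proof by coverings constructs a family of bicliques, checks that they cover the edges, bounds their total size, and turns each of them into clauses. The proof above has no such intermediate object, and it never uses that different vertices have neighbors in common. Its price is the width of~\eqref{eq:check}.

If binary clauses are wanted, it suffices to weaken the meaning of $y_{B,A}$ from $S\cap B=A$ to $S\cap B\subseteq A$. Only the largest set $A$ in each clause~\eqref{eq:check} is then needed.

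\begin{proposition}\label{prop:binary}
Theorem~\ref{thm:formal} also holds with clauses of width $2$.
\end{proposition}

\begin{proof}
Keep the same blocks and variables, and for each block $B$ use the clauses
\[
\overline{x_u}\lor\overline{y_{B,A}}\quad(A\subseteq B,\ u\in B\setminus A),
\qquad\qquad
\overline{x_v}\lor y_{B,\,B\setminus N(v)}\quad(v\in V).
\]
There are at most $b2^{b-1}+n\le 4^{b-1}+n\le 2n$ of them. If $S$ is independent, they are satisfied by making $y_{B,A}$ true exactly when $S\cap B\subseteq A$. If $u,v\in S$ are adjacent and $u\in B$, then $v$ forces $y_{B,B\setminus N(v)}$ to be true, and $u$ forces it to be false.
\end{proof}

The formula in Proposition~\ref{prop:binary} is not new: up to polarities and redundant clauses, it is the biclique encoding of Lupanov's covering.

The argument of Theorem~\ref{thm:formal}, on the other hand, is not a covering argument in disguise. Its correctness holds for any partition into blocks, and only independent sets $A$ need a variable. Suppose that $V$ is the union of two disjoint cliques, and take these as the blocks. Each block $B$ has $|B|+1$ independent subsets, so replacing~\eqref{eq:guess} by a linear-size at-most-one encoding \citep{Sin05} gives $\O(n)$ clauses in total. No biclique encoding achieves this for all such graphs. Indeed, there are at least $2^{\lfloor n^2/4\rfloor}$ of them on a fixed vertex set, each is determined by any encoding of its ISP, and $s$ binary clauses can be described with $\O(s\lg(n+s))$ bits. Hence some of these graphs need $\Omega(n^2/\lg n)$ binary clauses.

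\section{Disjoint Intervals}\label{sec:intervals}

An \emph{interval graph} has as its vertices a finite family of closed, bounded, nonempty intervals, possibly with repetitions, and two of them are adjacent when they intersect. Its independent sets are thus the subfamilies of pairwise disjoint intervals.

\subsection{A Linear Encoding}

Think of a machine that is either \emph{busy} or \emph{idle} as we move from left to right. A selected interval must find the machine idle and makes it busy. The machine can become idle again only when a selected interval ends. It turns out that the machine does not need to remember \emph{which} interval made it busy.

\begin{theorem}[Formal version of Theorem~\ref{thm:intervals}]\label{thm:sweep}
The ISP of every interval graph $(V,E)$ has an encoding with $4|V|$ clauses, each of width at most $3$.
\end{theorem}

\begin{proof}
Number the $2|V|$ endpoints $1,\dots,2|V|$ from left to right, placing left endpoints before right endpoints in case of ties. Let $\ell(I)<r(I)$ be the numbers given to the endpoints of $I$. Two intervals with $\ell(I)<\ell(J)$ then intersect exactly when $\ell(J)<r(I)$. Create variables $z_0,\dots,z_{2|V|}$, and for each $I\in V$ add the clauses
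\begin{align}
&(\overline{x_I}\lor\overline{z_{\ell(I)-1}})\;\land\;(\overline{x_I}\lor z_{\ell(I)}),\label{eq:start}\\
&(\overline{z_{\ell(I)-1}}\lor z_{\ell(I)})\;\land\;(\overline{z_{r(I)-1}}\lor z_{r(I)}\lor x_I).\label{eq:frame}
\end{align}
Say that $z$ \emph{drops} at $p$ if $z_{p-1}$ is true and $z_p$ is false. Taken together, the clauses~\eqref{eq:frame} say precisely that $z$ drops only at right endpoints of selected intervals.

If the selected intervals are pairwise disjoint, make $z_p$ true exactly when $\ell(I)\le p<r(I)$ for some selected $I$. Then~\eqref{eq:frame} and the second clause of~\eqref{eq:start} hold by construction. The first clause of~\eqref{eq:start} holds because no selected interval starts inside another.

Conversely, suppose that the formula is satisfied and two selected intervals intersect. Choose selected $I,J$ with $\ell(I)<\ell(J)<r(I)$ and $\ell(J)$ as small as possible. By~\eqref{eq:start}, $z_{\ell(I)}$ is true and $z_{\ell(J)-1}$ is false, so $z$ drops in between. By~\eqref{eq:frame}, some selected $K$ therefore has $\ell(I)<r(K)<\ell(J)<r(I)$. Thus $K$ and $I$ are distinct, they intersect, and both start before $\ell(J)$. This contradicts the choice of $I,J$.
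\end{proof}

The graph $\mathcal{I}_n$ has $\binom n2$ vertices, so we get $2n(n-1)$ clauses. For every $n\ge2$, this implies the bound $26n^2\lg n$ of \citet[Theorem~22]{Sub25}.

\subsection{Applications to Scheduling Problems}

In the non-preemptive scheduling problem of \citet{MM20}, we have $N$ tasks and $M$ identical machines. Task $i$ has an integer duration $d_i\ge1$ and a window $[a_i,e_i]\subseteq[1,T]$. It must receive a machine and an integer starting time $t$ with $a_i\le t\le e_i-d_i$, and it then has exclusive use of that machine during $[t,t+d_i)$. \citet{Sub25} gives an encoding with $\O(NMT+MT^2\lg T)$ clauses. Since Theorem~\ref{thm:sweep} applies to any family of intervals, the second term can be removed.

\begin{theorem}
The scheduling problem above can be encoded with at most $4NMT+N$ clauses.
\end{theorem}

\begin{proof}
For each task $i$, admissible starting time $t$ and machine $m$, let $x_{i,t,m}$ say that $i$ starts on $m$ at time $t$. Add the clause $\bigvee_{t,m}x_{i,t,m}$ for each task. For each machine $m$, apply Theorem~\ref{thm:sweep} to the at most $NT$ intervals $[t,t+d_i-1]$, indexed by the pairs $(i,t)$ and selected by the variables $x_{i,t,m}$. As times are integers, two of these intervals meet exactly when the corresponding executions overlap. Every valid schedule therefore extends to a satisfying assignment. Conversely, a satisfying assignment yields a valid schedule by choosing one true variable $x_{i,t,m}$ for each task.
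\end{proof}

\section{Discussion and Future Work}

In both proofs, the auxiliary variables describe part of the \emph{solution}: its restriction to a block, or whether it covers a point. In covering encodings, they are instead attached to pieces of the \emph{graph}. This change is what makes it unnecessary to classify or decompose the edges.

Our results concern clause counts only, and we have not measured solving times. The encoding of Theorem~\ref{thm:formal} can have more literal occurrences than the direct one, so Proposition~\ref{prop:binary} is the more natural starting point for an implementation. The encoding of Theorem~\ref{thm:sweep} is linear in both measures, but unit propagation does not find all of its consequences. For instance, with the intervals $[1,5]$, $[2,3]$ and $[4,6]$, selecting the last does not propagate that the first is unselected. It would be interesting to know how much this matters on scheduling instances, and whether every interval graph has a linear-size encoding in which selecting an interval rules out all of its neighbors by unit propagation.

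\end{document}
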